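# Randomization in the Minimax Wiener Sequential Testing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a one-dimensional diffusion whose drift is one of two given functions $\mu_0<\mu_1$. The drift is to be identified sequentially so as to minimize the worst-case sum of error probability and observation cost. We show that a minimax stopping time need not exist, even when the signal-to-noise ratio is monotone and bounded away from zero and infinity. The statistician must then toss a coin to decide whether to observe at all. We prove that a sign condition on the coefficients is necessary and sufficient for existence under all time changes with decreasing (or increasing) signal-to-noise ratio. For a Bessel process of dimension $\delta_0$ or $\delta_1$, smooth fit holds everywhere if $\delta_0+\delta_1\ge4$ and fails at exactly one point otherwise. When both dimensions are at most two, there is exactly one initial state for which no stopping time is minimax.

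**Keywords:** Wiener sequential testing, minimax test, randomization, smooth fit, Bessel process.

**MSC 2010 Codes:** Primary: 60G40, 62L10. Secondary: 62C20, 60J60.

## 1. Introduction

Consider an observed diffusion
$$dX_t=\mu_\theta(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x,\tag{1.1}$$
where $\theta\in\{0,1\}$ is unknown. Observation costs $c>0$ per unit time, and a wrong decision about $\theta$ costs one.

For a constant signal-to-noise ratio (SNR) $\rho=(\mu_1-\mu_0)/\sigma$, the Bayesian solution is classical [12]. Gapeev and Shiryaev [8] introduced the problem with non-constant SNR, and Johnson and Peskir [9] solved it for Bessel processes of dimension at least two. Ernst and Peskir [7] proved that a monotone SNR produces monotone stopping boundaries. The minimax problem was posed by Ernst and Mei [6]. They constructed a minimax stopping time when the SNR is decreasing and $K>-\frac12$, or increasing and $K<-\frac12$, where
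$$K=\frac{\mu_0}{\mu_1-\mu_0}-\frac12\Big(\frac{\sigma^2}{\mu_1-\mu_0}\Big)'.\tag{1.2}$$

This paper asks the following question: is the condition on $K$ only a device of the proof, or can a minimax stopping time fail to exist without it? One might expect existence in general. Atomless observations can replace external randomization (Dvoretzky, Wald and Wolfowitz [5]), and a diffusion supplies such observations in arbitrarily short time.

We show that existence can fail and that $-\frac12$ is the exact threshold (Theorem 4.2). The least favorable prior may lie *on* the stopping boundary, at a point where smooth fit breaks down. Theorem 5.1 shows that this already happens when one tests whether $X$ is the modulus of a linear or of a planar Brownian motion. It also counts the failures of smooth fit for every pair of positive dimensions.

Breakdown of smooth fit is known for Poisson observations [1, 11], and solutions of parabolic obstacle problems can have discontinuous time derivatives [2]. The results for diffusions in [3, 4, 6, 9] go in the other direction, giving conditions for smooth fit or for boundary regularity. We know of no earlier example of either breakdown or non-existence in the model (1.1).

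Section 2 formulates the problems. Section 3 treats the Bayesian problem, Section 4 the minimax problem, and Section 5 the Bessel case. The Appendix proves Theorem 3.1.

## 2. Formulation of the optimal stopping problems

1\. We label the hypotheses so that $\mu_1>\mu_0$. Outside Section 5 we use the standing assumption of [6].

**Assumption 2.1.** The functions $\mu_0<\mu_1$ and $\sigma>0$ are $C^1$ on an open interval $\mathcal X$. Under both hypotheses, $X$ stays in $\mathcal X$ and $\int_0^\infty\rho^2(X_t)\,dt=\infty$ a.s.

A *time change* of the model is a model $(h\mu_0,h\mu_1,\sqrt h\,\sigma)$, with $h$ a positive $C^1$ function, that also satisfies Assumption 2.1. It has the same $K$, and its SNR is $\sqrt h\,\rho$.

2\. Let $\mathsf P^i$ be the law of $X$ under $H_i:\theta=i$. A test consists of a stopping time $\tau$ of the right-continuous natural filtration and an $\mathcal F_\tau$-measurable decision $d\in\{0,1\}$. Its risks are
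$$R_i=\mathsf P^i(d\ne i)+c\,\mathsf E^i\tau,\qquad i=0,1.$$
For prior odds $\psi>0$ put $\Lambda(x,\psi;\tau)=\min_d(R_0+\psi R_1)$. The Bayes risk of $\tau$ is $\bar J=\Lambda/(1+\psi)$.

**OSP 1:** Find $\tau$ attaining $V(x,\psi)=\inf_\tau\Lambda(x,\psi;\tau)$.

**OSP 2:** Find $\tau$ attaining $M(x)=\inf_\tau\sup_\psi\bar J(x,\psi;\tau)$.

We call solutions of OSP 1 *optimal* and solutions of OSP 2 *minimax*. A maximizer of $V(x,\psi)/(1+\psi)$ is *least favorable*.

3\. As in [6, 9], take $F$ with $F'=\rho/\sigma$ and let $Z$ be $F(X)$ run on the clock $\int\rho^2(X_t)\,dt$. Define $k$ and $f$ on $\mathcal Z=F(\mathcal X)$ by $k\circ F=K+\frac12$ and $f\circ F=c/\rho^2$. The formulas of Itô and Girsanov give
$$dZ_t=\big(k(Z_t)+\theta-\tfrac12\big)dt+dB_t,\qquad L_t=\exp\Big(Z_t-Z_0-\int_0^tk(Z_s)\,ds\Big),\tag{2.1}$$
where $B$ is a new Brownian motion and $L$ is the likelihood ratio. Under $\mathsf P^0$ we have $L_t=e^{B_t-t/2}$.

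We allow $\tau=\infty$, in which case the limit of $L$ reveals $\theta$ and the decision is correct. With $\Phi=\psi L$, $G(\varphi)=1\wedge\varphi$ and $z=F(x)$ in place of $x$,
$$\Lambda(z,\psi;\tau)=\mathsf E^0\Big[G(\Phi_\tau)+\int_0^\tau f(Z_t)(1+\Phi_t)\,dt\Big],\qquad\Phi_\infty=0.\tag{2.2}$$
Put $S_t=V(Z_t,\Phi_t)+\int_0^tf(Z_s)(1+\Phi_s)\,ds$, the first term being zero at $t=\infty$. The dynamic programming principle states that, for stopping times $\eta\le\tau$,
$$V(z,\psi)\le\mathsf E^0S_\eta\le\Lambda(z,\psi;\tau).\tag{2.3}$$
Section 3 and Proposition 4.1 use only that $k$ and $f>0$ are continuous and that $Z$ does not explode.

4\. Interchanging the hypotheses and replacing $Z$ by $-Z$ preserves (2.1), with
$$\big(k(z),\,f(z),\,\psi\big)\longmapsto\big(-k(-z),\,f(-z),\,1/\psi\big).\tag{2.4}$$

## 3. The Bayesian optimal stopping problem

For an optimal $\tau$, let $R_i(\tau)$ be the risks of the test that accepts $H_1$ when $\Phi_\tau>1$. Write $\partial^\pm V$ for the one-sided derivatives in $\psi$.

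**Theorem 3.1.**

(I) *$V$ is continuous, and is concave and nondecreasing in $\psi$. There are functions $0\le l_0<1<l_1\le\infty$ such that $D=\{V=G\}$ is the union of the closed sets $D_0=\{\psi\le l_0(z)\}$ and $D_1=\{\psi\ge l_1(z)\}$. The entry time $\tau_D$ of $(Z,\Phi)$ into $D$ is optimal.*

(II) *If $\tau$ is optimal, then a.s. $(Z_\tau,\Phi_\tau)\in D$ on $\{\tau<\infty\}$, and no nondegenerate subinterval of $[0,\tau]$ is spent in $D$.*

(III) *The stopping times*
$$\tau^+=\inf\{t\ge0:\Phi_t\notin[l_0(Z_t),l_1(Z_t))\},\qquad\tau^-=\inf\{t\ge0:\Phi_t\notin(l_0(Z_t),l_1(Z_t)]\}$$
*are optimal, and $R_1(\tau^\pm)=\partial^\pm V(z,\psi)$.*

(IV) *Let $0<\varepsilon\le1$. If $|k|\le\bar k$ and $f\ge(4+2\bar k)/\varepsilon^2$ on $[z-\varepsilon,z+\varepsilon]\subset\mathcal Z$, then $l_0(z)\ge e^{-\varepsilon}$ and $l_1(z)\le e^\varepsilon$.*

The proof is in the Appendix.

Call $z$ a *lower corner* if $l_0(z)>0$ and $\partial^+V(z,l_0(z))<1$. Call it an *upper corner* if $l_1(z)<\infty$ and $\partial^-V(z,l_1(z))>0$. Corners are the states at which smooth fit in the prior fails.

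By Blumenthal's law, a stopping time is either a.s. zero or a.s. positive. An optimal time at $(z,l_0(z))$ satisfies $R_1=1-R_0/l_0(z)$, and $R_0>0$ exactly when the time is positive. Hence, when $l_0(z)>0$,
$$z\text{ is a lower corner}\iff\tau^+>0\text{ a.s. when started from }(z,l_0(z)).\tag{3.1}$$

**Proposition 3.2.** *There is no lower corner if $k\ge0$ or if $f$ is nonincreasing. There is no upper corner if $k\le0$ or if $f$ is nondecreasing.*

*Proof.* By (2.4) it suffices to prove the first claim. Fix $z$ with $l_0(z)>0$. By (II) and (3.1), it is enough to show that the process started at $(z,l_0(z))$ spends arbitrarily early time intervals in $D_0$.

Suppose $k\ge0$. Start at $(z',\psi')$ with $z'\le z$ and $\psi'\le l_0(z)e^{z'-z}$. By (2.1), $\Phi_t\le l_0(z)e^{Z_t-z}$ for all $t$. The process is therefore in $D_0$ when $Z$ reaches $z$, and so $\Phi<1$ up to $\tau_D$. Optional sampling gives $V(z',\psi')\ge\mathsf E^0\Phi_{\tau_D}=\psi'$, that is, $(z',\psi')\in D_0$. It follows that the process started at $(z,l_0(z))$ is in $D_0$ whenever $Z_t<z$, which suffices.

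Suppose $f$ is nonincreasing. We use the comparison argument of [6, 7]. An equation with additive Brownian noise and locally bounded drift has a unique strong solution up to explosion [14]. Hence solutions of (2.1) driven by the same $B$ are ordered, and they share their filtration and their $L$. By (2.2), $V$ is nonincreasing in $z$. Thus $D_0$ contains the quadrant $\{z'\le z,\ \psi'\le l_0(z)\}$. The process enters its interior immediately, since $\liminf_{t\downarrow0}B_t/t=-\infty$. ∎

## 4. Minimax sequential testing

We first show that non-existence can arise only at a corner. The splicing step is an instance of the purification idea of [5].

**Proposition 4.1.** *Fix $z\in\mathcal Z$.*

(I) *We have $M(z)=\max_\psi V(z,\psi)/(1+\psi)$. A coin toss at time zero between two tests achieves $R_0=R_1=M(z)$.*

(II) *If a least favorable $\psi$ lies in $(l_0(z),l_1(z))$, then some nonrandomized test has $R_0=R_1=M(z)$, and its stopping time is minimax. This holds whenever $z$ is not a corner.*

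(III) *Suppose $z$ is a lower corner and every positive optimal time at $(z,l_0(z))$ has $R_0>R_1$. Then $l_0(z)$ is least favorable and no stopping time is minimax.*

*Proof.* The function $j(\psi)=V(z,\psi)/(1+\psi)$ increases strictly below $l_0(z)$, decreases strictly above $l_1(z)$, and tends to zero at $0$ and $\infty$. It therefore has a maximizer $\psi\in(0,\infty)$ with $l_0(z)\le\psi\le l_1(z)$, and $M(z)\ge j(\psi)$. Theorem 3.1(III) gives, at every prior,
$$(1+\psi)^2\,\partial^\pm j(\psi)=R_1(\tau^\pm)-R_0(\tau^\pm).\tag{4.1}$$
At the maximizer, $R_0-R_1$ is thus nonnegative for $\tau^+$ and nonpositive for $\tau^-$. Some mixture of these two tests has $R_0=R_1=j(\psi)$.

Now let $T',T''$ be tests with finite risks and positive stopping times $\tau',\tau''$. Suppose $R_0\ge R_1$ for $T'$ and $R_0\le R_1$ for $T''$. Let $e(T)=R_0+\psi R_1-V(z,\psi)\ge0$ be the excess risk of a test $T$. Put $\eta=\tau'\wedge\tau''$ and $\xi=L_{2^{-N}}$, where $N=\min\{n\ge1:2^{-n}<\eta\}$. The variable $\xi$ is $\mathcal F_\eta$-measurable. It is atomless under both laws because each $L_{2^{-n}}$ is.

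Let $T_s$ use $T'$ on $\{\xi\le s\}$ and $T''$ elsewhere. Its risks are continuous in $s\in[0,\infty]$, so they are equal for some $s$. The excesses of $T_s$ and of the complementary splice add up to $e(T')+e(T'')$. We have thus found a nonrandomized test with
$$R_0=R_1\le j(\psi)+e(T')+e(T'').\tag{4.2}$$
Note also that $\sup_\varphi\bar J(z,\varphi;\tau)\le\max(R_0,R_1)$ for every test.

If $l_0(z)<\psi<l_1(z)$, apply (4.2) to $\tau^+$ and $\tau^-$, whose excesses vanish. This proves (II), since an endpoint at which smooth fit holds cannot maximize $j$.

If $\psi=l_0(z)$, then $\tau^+>0$. Apply (4.2) to $\tau^+$ and to the test that accepts $H_0$ at time $\tau^+\wedge\varepsilon$. The risks of the latter tend to $(0,1)$ as $\varepsilon\downarrow0$, so its excess tends to zero and $M(z)\le j(\psi)$. The case $\psi=l_1(z)$ is symmetric. This proves (I).

For (III), put $\psi=l_0(z)$. For $\varphi\ge\psi$,
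$$j(\varphi)\le\frac{R_0(\tau^+)+\varphi R_1(\tau^+)}{1+\varphi}\le j(\psi),$$
so $\psi$ is least favorable and $M(z)=\psi/(1+\psi)<\frac12$. Suppose $\tau$ is minimax. Then $\tau$ is optimal at $\psi$, and $\psi$ maximizes $\bar J(z,\cdot\,;\tau)$. Moreover $\tau>0$, because $\sup_\varphi\bar J(z,\varphi;0)=\frac12$.

By Theorem 3.1(II), $\Phi_\tau\ne1$ a.s. Dominated convergence in (2.2) shows that $\bar J(z,\cdot\,;\tau)$ is differentiable at $\psi$, with derivative $(R_1(\tau)-R_0(\tau))/(1+\psi)^2<0$. This is impossible at a maximum. ∎

Call a model *solvable* if a minimax stopping time exists for every $x\in\mathcal X$ and every $c>0$.

**Theorem 4.2.** *Fix a model satisfying Assumption 2.1.*

(I) *All of its time changes with nonincreasing SNR are solvable if and only if $K\ge-\frac12$ on $\mathcal X$.*

(II) *All of its time changes with nondecreasing SNR are solvable if and only if $K\le-\frac12$ on $\mathcal X$.*

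(III) *All of its time changes are solvable if and only if $K\equiv-\frac12$.*

*When a condition fails, there is a counterexample for any prescribed $c$ whose SNR is strictly monotone and bounded away from zero and infinity.*

*Proof.* Sufficiency follows in each case from Propositions 3.2 and 4.1(II). By (2.4), it remains to prove necessity in (I).

Choose the additive constant in $F$ so that $k(0)<0$. Take $r,k_0,\bar k>0$ with $-\bar k\le k\le-k_0$ on $[-2r,r]\subset\mathcal Z$. Put
$$U_t=\Phi_te^{-Z_t},\qquad g(z)=l_0(z)e^{-z}.$$
The process is in $D_0$ exactly when $U_t\le g(Z_t)$. By (2.1), $U$ increases strictly while $Z\in[-2r,r]$. We shall choose $f$ so that $g$ has a local maximum near zero.

(1) *Choice of the time change.* Take $T$ with $e^{k_0T-2r-1}\ge2$. Take $\varepsilon<\min(r/7,1/3)$ so small that
$$\mathsf P^0_{-\varepsilon}(Z\text{ hits }5\varepsilon\text{ before }-r)>\tfrac12.\tag{4.3}$$
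By Girsanov's theorem there is $p>0$ such that, from every $z\in[-r,-\varepsilon]$, the process $Z$ stays in $(-2r,0)$ until time $T$ with $\mathsf P^0$-probability at least $p$. Let $f$ be smooth, strictly increasing, and bounded away from zero and infinity, with
$$f\le\frac p{4T}\ \text{ on }[-2r,0],\qquad f\ge\frac{4+2\bar k}{\varepsilon^2}\ \text{ on }[\varepsilon,7\varepsilon].\tag{4.4}$$
This $f$ corresponds to $h=c/(\rho^2\cdot f\circ F)$. The process $Z$ is unchanged, and the bounds on $f$ ensure that Assumption 2.1 still holds.

(2) *Existence of a corner.* Let $z\in[-r,-\varepsilon]$ and $\psi=e^{z-1}$. Let $\eta$ be the minimum of $T$ and the exit time of $Z$ from $(-2r,0)$. Then $\Phi_\eta\ge2$ with probability at least $p$, so
$$V(z,\psi)\le\psi-\mathsf E^0(\Phi_\eta-1)^++\frac p{4T}\cdot2T<\psi.$$
Hence $g<e^{-1}$ on $[-r,-\varepsilon]$. Theorem 3.1(IV) gives $g(2\varepsilon)\ge e^{-3\varepsilon}>e^{-1}$. Since $l_0<1$, we have $g<e^{-3\varepsilon}$ on $[3\varepsilon,r]$.

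The function $g$ is upper semicontinuous because $D_0$ is closed. It therefore attains its maximum over $[-r,r]$ at some $z_*\in(-\varepsilon,3\varepsilon)$. Started from $(z_*,l_0(z_*))$, the process satisfies $U_t>g(z_*)\ge g(Z_t)$ for all $t>0$ up to the exit of $Z$ from $(-r,r)$. By (3.1), $z_*$ is a lower corner.

(3) *The corner is least favorable.* Let $\tau>0$ be optimal at $(z_*,l_0(z_*))$. Consider the event that $Z$ hits $5\varepsilon$ before $-r$. On this event the process avoids $D_0$ at all positive times up to the hitting time, and at the hitting time $\Phi\ge e^{2\varepsilon}$.

By Theorem 3.1(IV), $l_1\le e^\varepsilon$ on $[2\varepsilon,6\varepsilon]$, so the process is then in the interior of $D_1$. By Theorem 3.1(II), the test has stopped by that time and accepted $H_1$. Thus (4.3) gives $R_0>\frac12$, and $R_1=1-R_0/l_0(z_*)<\frac12$. Proposition 4.1(III) completes the proof. ∎

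**Remark 4.3.** Steps (2) and (3) use only the inequalities (4.4). The presence of an exceptional initial state therefore requires no fine tuning of the SNR. At that state no nonrandomized test minimizes $\max(R_0,R_1)$ either, since by (4.2) this criterion also has infimum $M$.

### 4.1. Example

Let $\mu_i(x)=\eta_i\sigma^2(x)/x$ on $(0,\infty)$ with $\eta_0<\eta_1$, as in [8] and [6, Example 2]. These models are time changes of geometric Brownian motion, and
$$K+\frac12=\frac{\eta_0+\eta_1-1}{2(\eta_1-\eta_0)}.$$
If $\eta_0+\eta_1=1$, every $\sigma$ satisfying Assumption 2.1 gives a solvable model. Otherwise some $\sigma$ with $\sigma(x)/x$ strictly monotone gives an unsolvable one.

Interchanging the hypotheses preserves $\rho^2$ and reverses the sign of $K+\frac12$. Assumptions 3.1 and 3.2 of [6] must therefore be read with $\mu_1>\mu_0$, as the proof there does in taking $F$ increasing. The relabeling proposed at the end of [6, Example 2] cannot yield a minimax stopping time for every monotone SNR.

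## 5. The case of Bessel processes

Let $X$ be a Bessel process of dimension $\delta_\theta$ started at $x>0$, where $0<\delta_0<\delta_1$. Let $\zeta\le\infty$ be its hitting time of zero. Put
$$\Delta=\frac{\delta_1-\delta_0}2,\qquad\kappa=\frac{4-\delta_0-\delta_1}2,\qquad m=2-\delta_0=\kappa+\Delta.$$
Then $\rho=\Delta/x$, $F=\Delta\log x$, $k\equiv-\kappa/(2\Delta)$ and $f(z)=c\Delta^{-2}e^{2z/\Delta}$.

By Lamperti's representation [13, Chapter XI], the clock of Section 2 maps $[0,\zeta)$ onto $[0,\infty)$. Thus $\theta$ is known at time $\zeta$, and nothing is lost by requiring $\tau\le\zeta$. The problem has the form (2.1)–(2.2), so Section 3 and Proposition 4.1 apply. In this section we use the original state and time variables.

**Theorem 5.1.**

(I) *If $\delta_0+\delta_1\ge4$, there is no corner, and a minimax stopping time exists for every $x$.*

(II) *If $\delta_0+\delta_1<4$, there is exactly one corner $x_*$, and a minimax stopping time exists for every $x\ne x_*$. The number $cx_*^2$ depends only on the dimensions and is at most $\kappa$.*

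(III) *If $\delta_1\le2$, or more generally if $\kappa>0$ and*
$$m\Delta\le2\kappa\log(1+2/\Delta),\tag{5.1}$$
*then no stopping time is minimax at $x_*$.*

(IV) *For fixed $\delta_0\in(0,2)$ and all sufficiently small $\kappa>0$, a minimax stopping time exists at $x_*$ as well.*

*Proof.* Since $f$ is increasing, Proposition 3.2 excludes upper corners. It excludes lower corners when $\kappa\le0$, which proves (I).

From now on let $\kappa>0$, so that $0<\Delta<m<2$. By Brownian scaling we may take $c=1$. Put
$$U_t=\Phi_tX_t^{-\Delta}=U_0\exp\Big(\frac{\kappa\Delta}2\int_0^tX_s^{-2}ds\Big),\qquad g(x)=l_0(x)x^{-\Delta}.$$
For a test with finite risks write $\alpha=\mathsf P^0(d=1)$, $\beta=\mathsf P^1(d=0)$, $a=\mathsf E^0\tau$ and $b=\mathsf E^1\tau$. We shall use Wald's identity $\mathsf E^iX_\tau^2=x^2+\delta_i\mathsf E^i\tau$.

A test that is optimal at $(x,\psi)$ can be rescaled to start from $y$. This gives
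$$V(y,\varphi)\le Q(y,\varphi):=\alpha+\varphi\beta+(y/x)^2(a+\varphi b),\quad\text{with equality at }(x,\psi).\tag{5.2}$$

(1) *Existence of a corner.* For $r>x$, consider the test that stops on leaving $(0,r)$, accepts $H_1$ at $r$, and decides correctly at $0$. The scale functions and Wald's identity give
$$R_0=\Big(\frac xr\Big)^m+\frac{x^2}{\delta_0}\Big[\Big(\frac rx\Big)^{\delta_0}-1\Big],\qquad R_1=\frac{x^2}{\delta_1}\Big[\Big(\frac rx\Big)^{\delta_1\wedge2}-1\Big].\tag{5.3}$$
For $r=r_0:=\sqrt{\delta_0/2}$ we have $R_0\le\frac32(x/r_0)^m$ and $R_1\le\frac12$. Since $l_0\le R_0+l_0R_1$,
$$l_0(x)\le3(x/r_0)^m\qquad(x<r_0).\tag{5.4}$$
As $m>\Delta$, it follows that $g(0+)=0$. Also $g(x)\le x^{-\Delta}$, and $g(x)>0$ for large $x$ by Theorem 3.1(IV). Hence $g$ attains a positive maximum at some $x_*$.

Because $U$ increases strictly, the process started at $(x_*,l_0(x_*))$ never returns to $D_0$. By (3.1), $x_*$ is a corner.

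(2) *An inequality for optimal tests.* If $(x,\varphi)\in D_1$, the risks (5.3) satisfy $R_0+\varphi R_1\ge1$, with equality at $r=x$. Differentiating in $r$ at $r=x$ gives
$$x^2(1+\lambda\varphi)\ge m\quad\text{on }D_1,\qquad\text{where }\lambda=(\delta_1\wedge2)/\delta_1.$$
An optimal test at any point $(x,\psi)$ errs under $\mathsf P^0$ only by stopping in $D_1$. Therefore
$$m\alpha\le\mathsf E^0\big[X_\tau^2(1+\lambda\Phi_\tau);\,\tau<\zeta\big]=x^2+\delta_0a+\lambda\psi(x^2+\delta_1b).$$
Adding $ma$ to both sides, we obtain
$$mR_0\le x^2(1+\psi)+2(a+\psi b).\tag{5.5}$$

(3) *Concavity along level curves of $U$.* Put $v(x,u)=V(x,\psi)/\psi$ with $\psi=ux^\Delta$, and let $\mathbb L_\delta=\frac12\partial_{xx}+\frac{\delta-1}{2x}\partial_x$. The generator of $(X,U)$ under $\mathsf P^0$ is $\mathbb L_{\delta_0}+\frac{\kappa\Delta}{2x^2}u\partial_u$. It is locally uniformly parabolic, with $u$ as the time variable.

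By the usual Dirichlet problem argument on small rectangles [10, 12], $\widetilde V(x,u)=V(x,ux^\Delta)$ is $C^{2,1}$ off $D$ and satisfies
$$\mathbb L_{\delta_0}\widetilde V+\frac{\kappa\Delta}{2x^2}u\widetilde V_u=-(1+\psi),\quad\text{equivalently}\quad\mathbb L_{\delta_1}v+\frac{\kappa\Delta}{2x^2}uv_u=-\Big(1+\frac1\psi\Big).\tag{5.6}$$
Off $D$, the functions $V$ and $Q$ in (5.2) have the same gradient at the point of contact. Hence
$$uv_u=-R_0/\psi,\qquad xv_x=\big(2(a+\psi b)-\Delta R_0\big)/\psi.$$
Thus (5.5) reads $-\kappa uv_u\le x^2(1+1/\psi)+xv_x$. Substitute this in (5.6) and use $\delta_1-\Delta=2-\kappa$ to get
$$\mathbb L_{2-\kappa}v\le-\Big(1-\frac\Delta2\Big)\Big(1+\frac1\psi\Big)\qquad\text{off }D.\tag{5.7}$$
In the variable $y=x^\kappa$ we have $\mathbb L_{2-\kappa}=\frac12\kappa^2x^{2\kappa-2}\partial_{yy}$. So off $D$, $v_{yy}$ is bounded above by a negative constant, locally uniformly in $x$ and uniformly in $u$.

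It follows that
$$I(u):=\{x:v(x,u)=1\}=\{x:g(x)\ge u\}$$
is an interval, possibly empty. Indeed, between two of its points we have $\psi<1$, so $D_1$ is not met. On a gap of $I(u)$, the function $v$ would be concave in $y$, equal to one at both ends, and less than one inside, which is impossible.

(4) *Uniqueness of the corner.* Let $x_0$ be a corner and put $u_0=g(x_0)>0$. We claim that $I(u_0)=\{x_0\}$. This makes $x_0$ the unique maximizer of $g$, so that $x_0=x_*$.

Suppose instead that $I(u_0)$ contains a nondegenerate compact interval $I_0$ with endpoint $x_0$. Since $v$ is locally Lipschitz in $u$, for small $h>0$ we have
$$1-Ch\le v(x,u_0+h)\le1\quad\text{and}\quad(u_0+h)x^\Delta<1\qquad(x\in I_0).$$
By (5.7), on any subinterval of $I_0$ of length $\ell$ that misses $I(u_0+h)$, the oscillation of $v(\cdot,u_0+h)$ is at least a constant times $\ell^2$. Thus $\ell\le A\sqrt h$, with $A$ independent of $h$. As $I(u_0+h)$ is an interval, it contains every point of $I_0$ farther than $A\sqrt h$ from both endpoints.

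Start $(X,U)$ at $(x_0,u_0)$ and take $h=\kappa\Delta u_0t/x_0^2$. As $t\downarrow0$, $(U_t-u_0)/h\to\frac12$ a.s., and $(X_t-x_0)/\sqrt t$ converges in law to a standard normal variable. The event
$$\{U_t<u_0+h,\ X_t\in I(u_0+h)\}$$
therefore has probability bounded away from zero. On it, $\Phi_t<l_0(X_t)$. Hence $\mathsf P^0(\tau^+=0)>0$, contradicting (3.1). Together with Proposition 4.1(II), this proves (II) apart from the bound on $x_*$.

(5) *Location of the corner.* Put $u_*=g(x_*)$ and $\psi_*=l_0(x_*)$. For $x<x_*$ the point $(x,u_*x^\Delta)$ lies off $D$. Since $\widetilde V_u\ge0$, (5.6) shows that $\widetilde V(x,u_*)+x^2/\delta_0$ is a concave function of $x^m$ for $0<x\le x_*$. It vanishes at zero, so its ratio to $x^m$ is nonincreasing.

Moreover $\widetilde V(x,u_*)\le u_*x^\Delta$, with equality at $x_*$. Hence the minimum of $u_*x^{-\kappa}+x^{\delta_0}/\delta_0$ over $(0,x_*]$ is attained at $x_*$. The derivative there is nonpositive, which gives
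$$x_*^2\le\kappa\psi_*\le\kappa.\tag{5.8}$$

(6) *A tangency identity.* In the remaining steps write $(x,\psi)=(x_*,\psi_*)$, and let $\tau$ be any positive optimal time at this point. It never stops in $D_0$. So $\beta=0$, $R_1=b$, $R_0=\psi(1-b)$ and $\alpha=\mathsf P^0(X_\tau>0)$.

Let $N_t=Q(X_t,\Phi_t)-\Phi_t$, with $Q$ as in (5.2). Then $N_0=0$ and $V(X_t,\Phi_t)-\Phi_t\le N_t\wedge0$. Let $\eta$ be the minimum of $t$ and the exit time of $(X,\Phi)$ from a small neighborhood of $(x,\psi)$. By (2.3), $\mathsf E^0N_\eta^-=O(t)$.

By Itô's formula, $N_\eta/\sqrt t$ converges in law to a centered normal variable with standard deviation $|2(a+\psi b)-\Delta R_0|/x$. Fatou's lemma forces this to vanish. Combining with (5.5), we obtain
$$2(a+\psi b)=\Delta R_0,\qquad\kappa R_0\le x^2(1+\psi).\tag{5.9}$$
The first relation can be rewritten as
$$2a/\psi+(2+\Delta)b=\Delta.\tag{5.10}$$

(7) *Proof of (III).* Under $\mathsf P^0$, the local martingale $X^m_{t\wedge\tau}$ is bounded in $L^{2/m}$, so $\mathsf E^0X_\tau^m=x^m$. Hölder's inequality gives $x^m\le\alpha^{\delta_0/2}(x^2+\delta_0a)^{m/2}$. Hence
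$$\alpha\ge(1+\delta_0a/x^2)^{-m/\delta_0}\ge e^{-ma/x^2}.\tag{5.11}$$
Suppose $R_0\le R_1=b$. Then (5.9) gives $0<2a\le(\Delta-2\psi)R_0$, and therefore
$$2\kappa a\le(\Delta-2\psi)(1+\psi)x^2\le\Delta x^2,$$
where the last step uses $\Delta<2$. By (5.11), (5.1) and (5.10),
$$R_0\ge\alpha\ge e^{-m\Delta/(2\kappa)}\ge\frac\Delta{2+\Delta}>b,$$
a contradiction. Thus $R_0>R_1$, and Proposition 4.1(III) applies.

If $\delta_1\le2$, then $\Delta\le\kappa$ and $\Delta<1$. Condition (5.1) then follows from $m<2<2\log3$.

(8) *Proof of (IV).* Fix $\delta_0$ and let $\kappa\downarrow0$. By (5.8) and (5.4), $x\to0$ and $R_0\le\psi\to0$. Since $\Phi_\tau>1$ on $\{X_\tau>0\}$,
$$\delta_0a\le\mathsf E^0X_\tau^2\le\psi\,\mathsf E^1X_\tau^2=\psi(x^2+\delta_1b).$$
Inserting this in (5.10) gives $\Delta\le2x^2/\delta_0+(2\delta_1/\delta_0+2+\Delta)b$. As $\Delta\to m>0$, the risk $R_1=b$ stays bounded away from zero.

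Hence $R_1(\tau^+)>R_0(\tau^+)$ for small $\kappa$, and (4.1) shows that $l_0(x_*)$ is not least favorable. There is no upper corner, so Proposition 4.1(II) applies. ∎

**Remark 5.2.** Statement (IV) shows that some condition is needed in (III). For the pairs with $\delta_0+\delta_1<4$ covered by neither statement, we have not determined whether a minimax stopping time exists at the single state $x_*$.

### 5.1. The case of dimensions one and two

Here $\Delta=\kappa=\frac12$ and $m=1$. With $c=1$, (5.9) gives $a\le R_0/4\le x_*^2$. Then (5.11) gives $R_0\ge\frac12$, and (5.10) gives $R_1<\frac15$. For general $c$, the exceptional state therefore satisfies
$$\tfrac18\le cx_*^2\le\tfrac12.$$
From every other initial state there is a minimax stopping time. From $x_*$ there is none, and the following randomized test is minimax. With probability
$$\frac{R_0(\tau^+)-R_1(\tau^+)}{1+R_0(\tau^+)-R_1(\tau^+)}\in\Big(\frac3{13},\frac12\Big),$$
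declare dimension one without observing. Otherwise observe until $X$ reaches zero or $l_0(x_*)L_t\ge l_1(X_t)$. Declare dimension one in the first case and dimension two in the second.

## References

[1] E. Bayraktar, S. Dayanik and I. Karatzas (2006). Adaptive Poisson disorder problem. *Ann. Appl. Probab.* 16.

[2] A. Blanchet, J. Dolbeault and R. Monneau (2006). On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients. *J. Math. Pures Appl.* 85.

[3] S. Campbell and K. K. Engelund (2026). When should one stop the most exciting game? Sequential inference for win-martingales. arXiv:2608.12291.

[4] T. De Angelis and G. Peskir (2020). Global $C^1$ regularity of the value function in optimal stopping problems. *Ann. Appl. Probab.* 30.

[5] A. Dvoretzky, A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

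[6] P. A. Ernst and H. Mei (2025). The minimax Wiener sequential testing problem. *SIAM J. Control Optim.* 63. Numbering and comments refer to the preprint arXiv:2311.00137.

[7] P. A. Ernst and G. Peskir (2024). The Gapeev–Shiryaev conjecture. Preprint.

[8] P. V. Gapeev and A. N. Shiryaev (2011). On the sequential testing problem for some diffusion processes. *Stochastics* 83.

[9] P. Johnson and G. Peskir (2018). Sequential testing problems for Bessel processes. *Trans. Amer. Math. Soc.* 370.

[10] I. Karatzas and S. E. Shreve (1998). *Methods of Mathematical Finance*, Section 2.7. Springer.

[11] G. Peskir and A. N. Shiryaev (2000). Sequential testing problems for Poisson processes. *Ann. Statist.* 28.

[12] G. Peskir and A. N. Shiryaev (2006). *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

[13] D. Revuz and M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

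[14] A. K. Zvonkin (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.* 22.

## Appendix: Proof of Theorem 3.1

(1) *The value function.* As an infimum of nondecreasing affine functions, $V(z,\cdot)$ is concave and nondecreasing. Since $0\le V\le G$, it is also 1-Lipschitz.

For nearby $z$ and $z'$, start at $z'$ and wait until $Z$ hits $z$ or leaves a fixed compact neighborhood of both points. In the first case run a given test from $z$, and in the second accept $H_0$. Each risk exceeds that of the given test by at most $C|z-z'|$, with $C$ locally uniform. Thus $V$ is continuous, and (2.3) follows from the strong Markov property in the usual way.

Take $\psi=1$, and let $\eta$ be the minimum of $t$ and the exit time of $(Z,L)$ from a small neighborhood of $(z,1)$. The running cost is $O(t)$. Since $(L_\eta-1)/\sqrt t$ converges in law to a standard normal variable, $\mathsf E^0(1-L_\eta)^+\ge c_1\sqrt t$ for some $c_1>0$ and all small $t$. Hence $V(z,1)<1$. Concavity and monotonicity now give the stated form of $D$.

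(2) *Optimality of $\tau_D$.* Let $\eta_\varepsilon$ be the entry time into $\{G-V\le\varepsilon\}$, and let $(\tau_n)$ be a minimizing sequence. By (2.3),
$$\varepsilon\,\mathsf P^0(\tau_n<\eta_\varepsilon)\le\Lambda(\tau_n)-\mathsf E^0S_{\tau_n}\to0,\qquad\Lambda(\tau_n)\ge\mathsf E^0[S_{\eta_\varepsilon};\,\tau_n\ge\eta_\varepsilon].$$
Fatou's lemma gives $\mathsf E^0S_{\eta_\varepsilon}\le V$. As $\varepsilon\downarrow0$ we have $\eta_\varepsilon\uparrow\tau_D$, and a second application gives $\Lambda(\tau_D)\le V$. This proves (I).

(3) *Other optimal times.* If $\tau$ is optimal, (2.3) gives $\mathsf E^0S_\eta=V$ for every $\eta\le\tau$. Taking $\eta=\tau$ shows that $V=G$ at time $\tau$ on $\{\tau<\infty\}$.

For rational $t\ge0$ put
$$\eta_1=\tau\wedge t,\qquad\eta_2=\tau\wedge(t+1)\wedge\inf\{s\ge t:(Z_s,\Phi_s)\notin D\}.$$
If $\eta_1<\eta_2$, the path stays in one of $D_0,D_1$ between these times. The increment of $V(Z,\Phi)$ is therefore $1_{\{\Phi_{\eta_1}<1\}}(\Phi_{\eta_2}-\Phi_{\eta_1})$, which has mean zero. Thus $\mathsf E^0\int_{\eta_1}^{\eta_2}f(Z_s)(1+\Phi_s)\,ds=0$, and $\eta_1=\eta_2$ a.s. This proves (II) under $\mathsf P^0$. It holds under $\mathsf P^1$ by local equivalence.

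(4) *One-sided derivatives.* Let $\psi_n\downarrow\psi$ strictly, and let $\tau_n$ be the entry time of $(Z,\psi_nL)$ into $D$. The entry times into $D_0$ decrease to $\inf\{t:\psi L_t<l_0(Z_t)\}$. Since $D_1$ is closed, the entry times into $D_1$ increase to $\inf\{t:\psi L_t\ge l_1(Z_t)\}$. So $\tau_n\to\tau^+$ pathwise, and Fatou's lemma in (2.2) shows that $\tau^+$ is optimal.

The risk $R_1$ of an optimal test is a supergradient of $V(z,\cdot)$. Hence
$$R_1(\tau_n)\le\partial^+V(z,\psi)\le R_1(\tau^+).$$
Since $\Phi_{\tau^+}\ne1$, Fatou's lemma under $\mathsf P^1$ gives $R_1(\tau^+)\le\liminf R_1(\tau_n)$. This proves (III) for $\tau^+$, and (2.4) gives it for $\tau^-$.

(5) *Large costs.* Let $\psi=e^{\pm\varepsilon}$. Let $\eta$ be the minimum of $\tau_D$ and the first time at which $|Z_t-z|$ or $|\log L_t|$ equals $\varepsilon$. Itô's formula for $(Z_t-z)^2+(\log L_t)^2$ gives
$$\varepsilon^2\,\mathsf P^0(\eta<\tau_D)\le(4+2\bar k)\,\mathsf E^0\eta.$$
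Up to $\eta$ the process $\Phi$ stays on one side of $1$, so $G(\Phi)$ is a bounded martingale there. Since $\mathsf E^0S_\eta=V(z,\psi)$ and $0\le G-V\le1$,
$$G(\psi)-V(z,\psi)\le\mathsf P^0(\eta<\tau_D)-\frac{4+2\bar k}{\varepsilon^2}\,\mathsf E^0\eta\le0.$$
Thus $(z,e^{\pm\varepsilon})\in D$, which proves (IV). ∎
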